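# The integrated empirical identity process: a short proof of the functional Moran theorem

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Donsker's theorem, empirical identity process, Skorokhod distance, uniform spacings

*MSC 2010:* Primary 62G30; secondary 60F17

**Abstract:** For independent uniform observations on the unit interval, Bibbona, Pistone and Gasparini (2018) proved that the integrated empirical identity process, centered and scaled, converges weakly to a randomly pinned Brownian motion. Their proof combines a strong approximation, a bound on the maximal spacing and a theorem on random changes of time. We prove the same statement with none of these. On a clock that runs quadratically between consecutive observations, the integrated process is exactly a polygonal line of partial sums of squared spacings. The result then follows from the Donsker and Glivenko–Cantelli theorems and the definition of the Skorokhod distance. We also give a short proof of the finite-dimensional limit of the unintegrated processes, and we correct the formula for the law of the maximum of the limit.

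## 1. INTRODUCTION

The sum of squared uniform spacings is asymptotically normal (Moran (1947)), and its partial sums admit Gaussian approximations (Aly (1983, 1988)). Bibbona, Pistone and Gasparini (2018), BPG from now on, were led to these sums by composing the empirical quantile function with the empirical distribution function. They called the centered and scaled composition the *empirical identity process* (EIP). Their main result, Theorem 4 of that paper, is a functional limit theorem for its integral. Their proof, the only one we know in print, has three parts. Aly's strong approximation, supported by the multivariate Hungarian construction of Zaitsev (1998), handles the complete spacings. The almost sure order of the maximal spacing (Slud (1978)) controls the spacing left incomplete at time $t$. A theorem on random changes of time then passes from the index of the spacings to the variable $t$.

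The first part can be replaced in a routine way by Donsker's theorem, once the spacings are written as normalized exponential variables (Pyke (1965); see also Brillinger (1969)). This leads to the usual argument for cumulative processes, which must still bound the incomplete cycle and substitute a random index (Glynn and Whitt (1993), Janson (2023)).

Here we remove those two steps as well. We choose a clock on which the incomplete spacing is exactly the linear interpolation in Donsker's theorem, so it leaves no remainder. The clock is a homeomorphism of $[0,1]$, so it can be inserted directly into the definition of the Skorokhod distance. It is a variant of the continuous empirical distribution function of Billingsley (1968, Section 13), which is linear on each spacing where ours is quadratic. We claim only this choice of clock and the resulting shortcut; the exponential representation and its use are classical.

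The whole proof of the main result, Theorem 2 below, consists of Section 3.1 and two short steps in the Appendix. It uses no result of BPG, Aly or Moran. Theorems 1 and 3 are complements and play no part in it.

## 2. EMPIRICAL IDENTITY PROCESSES AND THEIR POINTWISE LIMITS

Throughout, $U_1,U_2,\dots$ are independent and uniform on $[0,1]$, and $N=n+1$. Outside a null set, the order statistics of the first $n$ observations, completed by the endpoints, satisfy
$$0=U_{n,0}<U_{n,1}<\dots<U_{n,n}<U_{n,N}=1 .$$
We write $\mathbb F_n$ for the empirical distribution function, $\mathrm{id}$ for the identity on $[0,1]$, $\|\cdot\|$ for the supremum norm and $\Rightarrow$ for weak convergence.

The neighbors of $t$ among these points are $R_n^L(t)=U_{n,n\mathbb F_n(t)}$ and $R_n^U(t)=U_{n,n\mathbb F_n(t)+1}$. The *lower* and *upper* EIPs are
$$Y_n^L(t)=N\big(R_n^L(t)-t\big),\qquad Y_n^U(t)=N\big(R_n^U(t)-t\big),\qquad 0\le t\le1 .$$

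**Theorem 1.** (BPG, Theorem 1.) *Fix $0<u_1<\dots<u_k<1$. As $n\to\infty$, the $2k$ variables $Y_n^U(u_j)$ and $-Y_n^L(u_j)$, $1\le j\le k$, converge jointly in law to independent exponential variables with mean one.*

BPG obtain this from conditional moment generating functions. The familiar computation of the probability that small intervals are empty is enough, as shown in the Appendix.

## 3. THE INTEGRATED PROCESS

The objects of the main theorem are
$$I_n(t)=N\int_0^t\big(s-R_n^L(s)\big)\,ds,\qquad Z_n(t)=2\sqrt N\,\big(I_n(t)-\mathbb F_n(t)\big),\qquad 0\le t\le 1 .$$

### 3.1. Spacings and a quadratic clock

Let $D_i=U_{n,i}-U_{n,i-1}$, $1\le i\le N$, be the spacings. For a sequence $a=(a_1,\dots,a_N)$, let $L[a]$ be the polygonal line of its partial sums:
$$L[a]\Big(\frac{k+\theta}{N}\Big)=a_1+\dots+a_k+\theta a_{k+1},\qquad 0\le k\le n,\quad 0\le\theta\le1 .$$
The map $L$ is linear, and $L[1](u)=Nu$.

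Write $t\in[0,1]$ as $t=U_{n,k}+\theta D_{k+1}$, with $k$ and $\theta$ in the same ranges. The integral defining $I_n(t)$ is a sum of areas of triangles, so
$$2I_n(t)=N\big(D_1^2+\dots+D_k^2+\theta^2D_{k+1}^2\big).$$
Define the clock
$$\tau_n(t)=\frac{k+\theta^2}{N}.$$
It is a continuous, strictly increasing map of $[0,1]$ onto itself, and the previous display reads
$$2I_n=N\,L[D^2]\circ\tau_n . \tag{1}$$

If $\theta<1$, then $\mathbb F_n(t)=k/n$, and both $k/n$ and $\tau_n(t)$ lie in $[k/N,(k+1)/N]$. At $t=1$ both functions equal one. Hence
$$\|\tau_n-\mathbb F_n\|\le 1/N . \tag{2}$$

Finally, set
$$X_n(u)=\sqrt N\,\big(N\,L[D^2](u)-2u\big),\qquad 0\le u\le1 .$$
By (1), $Z_n-X_n\circ\tau_n=2\sqrt N(\tau_n-\mathbb F_n)$, and (2) gives
$$\|Z_n-X_n\circ\tau_n\|\le 2/\sqrt N . \tag{3}$$
This bound is deterministic: it holds however large the spacings are.

### 3.2. The functional version of Moran's theorem

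The space $D[0,1]$ of càdlàg functions carries the Skorokhod distance
$$d(x,y)=\inf_\lambda\,\max\big\{\|\lambda-\mathrm{id}\|,\ \|x-y\circ\lambda\|\big\}, \tag{4}$$
where $\lambda$ ranges over the increasing homeomorphisms of $[0,1]$.

Let $W$ be a standard Brownian motion and put
$$V(t)=2\sqrt5\,W(t)-2(\sqrt5-1)\,t\,W(1),\qquad 0\le t\le 1 .$$
This is a continuous centered Gaussian process. Since $4(\sqrt5-1)^2-8\sqrt5(\sqrt5-1)=-16$, its covariance is
$$\mathbb E\,V(s)V(t)=20\min(s,t)-16st . \tag{5}$$

**Theorem 2.** (BPG, Theorem 4.) *As $n\to\infty$,*
$$2\sqrt{n+1}\,\big(I_n-\mathbb F_n\big)\Rightarrow V\quad\text{in }D[0,1].$$

The proof is in the Appendix. Taking $t=1$ recovers Moran's theorem, $\sqrt N(I_n(1)-1)\Rightarrow\mathcal N(0,1)$. The integral of the upper EIP, centered and scaled in the same way, has the same limit. The only change is that $\theta^2$ becomes $2\theta-\theta^2$ in Section 3.1.

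### 3.3. The limit process and the law of its maximum

The goodness-of-fit test of BPG is based on $\|Z_n\|$, which converges in law to $\|V\|$ by Theorem 2. Let $B$ be a standard Brownian bridge and $\Phi$ the standard normal distribution function.

**Theorem 3.** *The process $V$ has the law of $\{5B(4t/5)\}_{0\le t\le1}$. For every $b>0$,*
$$\mathbb P(\|V\|<b)=\sum_{h\in\mathbb Z}(-1)^h e^{-2h^2b^2/25}\left[\Phi\Big(\frac b2-\frac{hb}5\Big)-\Phi\Big(-\frac b2-\frac{hb}5\Big)\right]. \tag{6}$$

Theorem 5 of BPG, as stated in the authors' manuscript, gives this series without the bracket. That series is Kolmogorov's formula for $\mathbb P(5\|B\|<b)$. It is strictly smaller than (6), because $V$ involves the bridge only on $[0,4/5]$. The discrepancy comes from applying a formula for pinned Brownian motion to endpoints outside the barriers. Its practical effect is small and conservative: at their asymptotic 95% point $b=6.790494$, the value of (6) is about $0.9504$.

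## 4. CONCLUSIONS

The integrated process is a polygonal line of squared spacings read on the clock $\tau_n$, and this clock stays within $1/(n+1)$ of the empirical distribution function. These two facts reduce the functional version of Moran's theorem to Donsker's theorem for independent summands. No coupling, estimate of the maximal spacing or theorem on the composition of processes is needed.

## BIBLIOGRAPHY

Aly, E. (1983). Some limit theorems for uniform and exponential spacings. *Canadian Journal of Statistics*, 11(3):211–219.

Aly, E. (1988). Strong approximations of quadratic sums of uniform spacings. *Canadian Journal of Statistics*, 16(2):201–207.

Bibbona, E., Pistone, G., & Gasparini, M. (2018). The empirical identity process: Asymptotics and applications. *Canadian Journal of Statistics*, 46(4):656–672. Theorem numbers refer to the authors' manuscript.

Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

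Billingsley, P. (1999). *Convergence of Probability Measures*, second edition. Wiley, New York.

Borodin, A. N., & Salminen, P. (2002). *Handbook of Brownian Motion: Facts and Formulae*, second edition. Birkhäuser, Basel.

Brillinger, D. R. (1969). An asymptotic representation of the sample distribution function. *Bulletin of the American Mathematical Society*, 75:545–547.

Glynn, P. W., & Whitt, W. (1993). Limit theorems for cumulative processes. *Stochastic Processes and their Applications*, 47:299–314.

Janson, S. (2023). On a central limit theorem in renewal theory. arXiv:2305.13229.

Moran, P. A. P. (1947). The random division of an interval. *Supplement to the Journal of the Royal Statistical Society*, 9(1):92–98.

Pyke, R. (1965). Spacings. *Journal of the Royal Statistical Society, Series B*, 27(3):395–449.

Slud, E. (1978). Entropy and maximal spacings for random partitions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 41(4):341–352.

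Zaitsev, A. Y. (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM: Probability and Statistics*, 2:41–108.

## APPENDIX

### Proof of Theorem 1.

Fix $x_j,y_j\ge0$. For large $n$, the intervals $[u_j-y_j/N,\ u_j+x_j/N]$ are disjoint and contained in $(0,1)$. The $j$th interval contains no observation exactly when $Y_n^U(u_j)>x_j$ and $-Y_n^L(u_j)>y_j$. The probability that this happens for every $j$ is
$$\Big(1-\frac1N\sum_{j=1}^k(x_j+y_j)\Big)^n\longrightarrow\prod_{j=1}^k e^{-x_j}e^{-y_j}.$$
All $2k$ variables are almost surely positive, so this convergence of joint survival functions proves the claim. ∎

### Proof of Theorem 2.

Besides the continuous mapping theorem, we use four textbook facts.

* **Glivenko–Cantelli.** $\|\mathbb F_n-\mathrm{id}\|\to0$ almost surely.
* **Slutsky** (Billingsley (1999), Theorem 3.1). In a separable metric space, if $X_n\Rightarrow X$ and $d(Z_n,X_n)\to0$ in probability, then $Z_n\Rightarrow X$.
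* **Exponential representation** (Pyke (1965)). Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one, and let $m_n=(\xi_1+\dots+\xi_N)/N$. Then $(D_i)_{i\le N}$ has the law of $(\xi_i/(Nm_n))_{i\le N}$.
* **Donsker.** If $\eta_1,\eta_2,\dots$ are i.i.d. centered vectors in $\mathbb R^2$ with finite covariance matrix $\Gamma$, then $L[\eta]/\sqrt N$ converges weakly in $C[0,1]^2$ to a centered Brownian motion with covariance $\min(s,t)\,\Gamma$. (The scalar case, Billingsley (1999), Theorem 8.2, makes each coordinate tight, and the multivariate central limit theorem gives the finite-dimensional laws.)

*Step 1: $Z_n$ is close to $X_n$.* Take $\lambda=\tau_n$ in (4). By (2), (3) and Glivenko–Cantelli,
$$d(Z_n,X_n)\le\max\Big\{\|\mathbb F_n-\mathrm{id}\|+\frac1N,\ \frac2{\sqrt N}\Big\}\longrightarrow0\quad\text{almost surely.}$$
By Slutsky's theorem, and because $d(x,y)\le\|x-y\|$, it suffices to show that $X_n\Rightarrow V$ in $C[0,1]$.

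*Step 2: $X_n$ converges.* Only the law of $X_n$ matters now, so we may take $D_i=\xi_i/(Nm_n)$. Put
$$W_{1,n}=\frac{L[\xi-1]}{\sqrt N},\qquad W_{2,n}=\frac{L[\xi^2-2]}{\sqrt N}.$$
Since $\mathbb E\,\xi_1^j=j!$, Donsker's theorem gives $(W_{1,n},W_{2,n})\Rightarrow(W_1,W_2)$, a Brownian motion with
$$\Gamma=\begin{pmatrix}1&4\\4&20\end{pmatrix}.$$
As $W_{1,n}(1)=\sqrt N(m_n-1)$, we have $m_n\to1$ in probability, and
$$X_n(u)=\frac{W_{2,n}(u)+2u\sqrt N\,(1-m_n^2)}{m_n^2}=\frac{W_{2,n}(u)-2(1+m_n)\,u\,W_{1,n}(1)}{m_n^2}.$$
By the continuous mapping theorem, $X_n$ converges weakly in $C[0,1]$ to the process $W_2(u)-4uW_1(1)$. This process is continuous, centered and Gaussian, with covariance
$$20\min(s,t)-16st-16st+16st=20\min(s,t)-16st .$$
By (5), it has the law of $V$. ∎

### Proof of Theorem 3.

The covariance of $5B(4t/5)$ is $25\big(\tfrac45\min(s,t)-\tfrac{16}{25}st\big)$, which equals (5). This proves the first claim.

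For (6) we condition on the endpoint, as BPG do. Let $G=W(1)$ and take $B(t)=W(t)-tG$, which is independent of $G$. Then $V(t)=2\sqrt5\,\big(B(t)+tG/\sqrt5\big)$. For $a>0$ and $|y|<a$, the method of images gives
$$\mathbb P\Big(\sup_{0\le t\le1}|B(t)+ty|<a\Big)=\sum_{h\in\mathbb Z}(-1)^he^{-2ha(ha-y)}$$
(Borodin and Salminen (2002), Part II, formula 1.1.15.8). For $|y|\ge a$ the probability is zero, because the path ends at $y$. Taking $a=b/(2\sqrt5)$ and $y=G/\sqrt5$, we obtain
$$\mathbb P(\|V\|<b)=\sum_{h\in\mathbb Z}(-1)^he^{-h^2b^2/10}\;\mathbb E\big[e^{hbG/5}\,\mathbf 1\{|G|<b/2\}\big].$$
The sum and the expectation may be exchanged because the $h$th term has absolute value at most $e^{-2h^2b^2/25}$. Finally,
$$\mathbb E\big[e^{cG}\,\mathbf 1\{|G|<b/2\}\big]=e^{c^2/2}\big[\Phi(b/2-c)-\Phi(-b/2-c)\big],$$
and $c=hb/5$ gives (6). ∎
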